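# Optimal Learning in Polynomial Time in the Wide Soft Committee Machine with ReLU Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica theory predicts that a soft committee machine with $N$ inputs and $K\gg1$ ReLU units specializes continuously once it has seen $\alpha_cNK$ examples. We prove that the entire predicted learning curve is reached by a polynomial-time algorithm from a random start, for all widths $N^{\eta}\le K\le N^{1/2-\eta}$. The algorithm finds the teacher subspace spectrally, orients the hidden units by a tensor decomposition, and then passes messages on the data already used for the subspace. For label noise of standard deviation at least $0.02$, we prove that no method, efficient or not, has a smaller limiting error at any ratio $P/NK$ of examples to weights. Without noise, the algorithm reaches arbitrarily small error from $1.05\,NK$ examples. The analysis extends to softplus and GELU units.

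## I. INTRODUCTION

Statistical mechanics predicts how well a neural network generalizes by averaging over the weights that explain a random training set [1]. Such an average does not say whether these weights can be found. An equilibrium learning curve describes a feasible learner only if some efficient computation reaches it.

The soft committee machine (SCM) poses this question sharply. With sigmoidal units, its hidden units specialize in a first-order transition, and the unspecialized state remains metastable far beyond it [2,3]. With ReLU units the predicted transition is continuous [4–6]. For $1\ll K\ll N$ and $P=\alpha NK$ examples, Afanah and Rosenow [5] place it at

$$\alpha_c=\frac{2\pi}{\beta}+\frac{\pi-2}{2},\tag{1}$$

where $\beta$ is the inverse training temperature. Continuity suggests that a wide ReLU network can actually be trained to its optimal performance, but an equilibrium calculation cannot establish this.

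Sharp algorithmic results are available for fixed width. Message passing has been analyzed for one unit [7] and for fixed $K$ [8], and a spectral start for one unit was treated in Ref. [9]. Spectral and message-passing thresholds are known for fixed $K$ [10,11], and large-width statements are obtained by sending $N\to\infty$ first [8,12]. For growing $K$, tensor methods give sample bounds of the form $N\,\mathrm{poly}(K,\ln N)$ but no learning curves [13]. For $K\propto N$, a message-passing algorithm has been proposed for quadratic units [14], while specialization with generic units can be difficult in practice [15]. To our knowledge, no efficient algorithm has been proved to attain the optimal learning curve of a specializing network of polynomially growing width.

There are three obstacles. First, the instability at $\alpha_c$ is driven by the quadratic part of the activation, which determines the hidden units only up to a rotation (compare Ref. [16]). Second, the starting point must be computed from almost all the data, because discarding a finite fraction would shift the curve. Third, the order parameters are matrices of growing size, and direct perturbation estimates lose a power of $K$ in each iteration.

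We overcome these obstacles for $N^\eta\le K\le N^{1/2-\eta}$. The main tool is a decomposition of the input matrix into a cavity part and a reaction part, valid for the whole computation at once. It determines the structure of the spectral estimate and reduces the subsequent iteration to a one-step induction. Continuity of the resulting curve then implies its optimality. Section II defines the model and the algorithm, and Sec. III states and discusses the results. The proofs are in Appendices A–E.

## II. METHOD

The teacher is an $N\times K$ matrix $B$ with orthonormal columns $b_i$, and $\Pi=BB^T$. The examples are

$$y_\mu=\tau(\xi^\mu)+\sigma z_\mu,\qquad \tau(\xi)=\frac1{\sqrt K}\sum_{i=1}^K g(b_i\cdot\xi),$$

with independent standard Gaussian $\xi^\mu\in\mathbb R^N$ and $z_\mu\in\mathbb R$. The noise level $\sigma\ge0$ is fixed and known. Throughout, $\eta>0$ is fixed and

$$N\to\infty,\qquad N^\eta\le K\le N^{1/2-\eta},\qquad P/(NK)\to\alpha.\tag{2}$$

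The generalization error of a predictor $f$ is $\varepsilon_g(f)=\frac12\mathbb E_\xi[f(\xi)-\tau(\xi)]^2$. For a matrix $U$ with orthonormal columns $u_i$, specialization is measured by

$$\Delta(U)=\max_{\pi}\frac1K\sum_i|u_i\cdot b_{\pi(i)}|,$$

where $\pi$ runs over permutations.

Let $g_k=\mathbb E[g(x)\mathrm{He}_k(x)]$ be the Hermite coefficients of $g$. We assume

$$g(x)=g_0+g_1x+\psi(x),\qquad \psi\text{ even and Lipschitz},\qquad g_2>0,\quad g_4\ne0.\tag{3}$$

ReLU, softplus and GELU have this form. Define

$$h(q)=\sum_{k\ge2}\frac{g_k^2}{k!}q^k,\qquad d(q)=\sigma^2+h(1)-h(q),\qquad v=d(0).$$

For ReLU, $h(q)=(\sqrt{1-q^2}+q\arcsin q-1)/2\pi$. The learning curve is determined by

$$A(q)=\frac{q\,d(q)}{(1-q)h'(q)},\qquad q_*(\alpha)=\inf\{q\in(0,1):A(q)\ge\alpha\},\tag{4}$$

with $\inf\emptyset=1$. As $q\to0$, $A(q)=\alpha_c[1+q+O(q^2)]$ with $\alpha_c=v/g_2^2$. Hence $q_*=0$ for $\alpha\le\alpha_c$.

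For ReLU, $\alpha_c=2\pi\sigma^2+(\pi-2)/2$, which is Eq. (1) with $\sigma^2=1/\beta$. At $\sigma=0$, $A(q)=\alpha$ is the zero-temperature saddle-point equation of Ref. [5] with both order parameters equal to $q$.

For $\alpha>\alpha_c$, put $\theta=\sqrt{\alpha/\alpha_c}$ and

$$q_0=1-\theta^{-2},\qquad q_{t+1}=\frac{\alpha h'(q_t)}{\alpha h'(q_t)+d(q_t)}.\tag{5}$$

The map in Eq. (5) is increasing, and it lies above the diagonal exactly where $A(q)<\alpha$. Since $A(q)<\alpha_c/(1-q)$, we have $q_0<q_*$, and therefore $q_t\uparrow q_*$. We also need the smoothed activation $\phi_q(\omega)=\mathbb E_z\,\psi(\sqrt q\,\omega+\sqrt{1-q}\,z)$.

**The algorithm.** Set aside two auxiliary batches of $\lfloor P/\ln N\rfloor$ examples. In the algorithm and in Appendices A–C, $P$ denotes the number of remaining examples and $\alpha=P/(NK)$. This changes each $q_t$ by $o(1)$. The remaining inputs are the rows of the $P\times N$ matrix $X$.

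We write $[x]$ for $x$ clipped to $[-L,L]$, where $L=\ln N$. The polar factor $\mathrm{pol}(Z)$ is a maximizer of $\operatorname{tr}U^TZ$ over matrices with orthonormal columns.

1. *Linear part.* Let $\hat\ell$ be the average of $(y-\sqrt Kg_0)\xi$ over the first auxiliary batch. It estimates $\ell=g_1K^{-1/2}\sum_ib_i$. Put $\hat y_\mu=y_\mu-\sqrt Kg_0-\hat\ell\cdot\xi^\mu$.

2. *Subspace.* With $D=\operatorname{diag}([\hat y_\mu])$ and $\gamma=(vNP)^{-1/2}$, let
$$M=\gamma\,\big(X^TDX-(\operatorname{tr}D)I\big).$$
Apply $\lceil\ln^2N\rceil$ steps of subspace iteration with $M$ to a Gaussian $N\times K$ matrix. Call the orthonormalized result $U$, and put $E=(\gamma N/\theta)DXU$.

3. *Rotation.* On the second auxiliary batch let $x=U^T\xi$, and let $\mathcal T$ be the average of
$$\frac{\sqrt K}{g_4q_0^2}\,[y-\sqrt Kg_0]\,\mathbf 1\{|x|^2\le2K\}\,\mathcal H_4(x),$$
where $\mathcal H_4$ is the fourth Hermite tensor. Decompose $\mathcal T$ with the algorithm of Ref. [17], and let $\hat O$ be the polar factor of the matrix of returned vectors. Put $U_0=U\hat O$ and $E_0=E\hat O$.

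4. *Message passing.* With $q=q_t$, $\phi=\phi_q$ and $\nu^2=\alpha qh'(q)\big(\alpha h'(q)+d(q)\big)$, compute
$$\Omega=XU_t-E_t,\qquad r_\mu=\Big[\hat y_\mu-K^{-1/2}\sum_i\phi(\Omega_{\mu i})\Big],\qquad H_{\mu i}=K^{-1/2}r_\mu\phi'(\Omega_{\mu i}),$$
$$Z=\frac{X^TH}{N}+\Big(\alpha qh'(q)-\frac{qg_2}{N\sqrt K}\sum_\mu r_\mu\Big)U_t,\qquad U_{t+1}=\mathrm{pol}(Z),\qquad E_{t+1}=\frac H\nu .$$

With $u_i$ the columns of $U_t$, the output is

$$f_t(\xi)=\sqrt Kg_0+\hat\ell\cdot\xi+K^{-1/2}\sum_i\phi_{q_t}(u_i\cdot\xi).\tag{6}$$

For $\alpha\le\alpha_c$ we keep only the first two terms, which give $\varepsilon_g\to h(1)/2$. Every step takes polynomially many arithmetic operations. Projecting onto an estimated subspace before decomposing a tensor is an idea from Ref. [13]. Step 4 is a large-width variant of the algorithm of Ref. [8], with an added orthonormalization.

## III. RESULTS AND DISCUSSION

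**Theorem 1 (learning curve of the algorithm).** *Assume Eqs. (2) and (3), $\sigma\ge0$ and $\alpha>\alpha_c$. For every sequence of orthonormal teachers and every fixed $t$, in probability,*

$$\Delta(U_t)\to\sqrt{q_t},\qquad \varepsilon_g(f_t)\to\tfrac12\big(h(1)-h(q_t)\big).$$

*One can also compute from $U_t$ and $\hat\ell$ an SCM with $K$ unit weight vectors and activation $g$ whose error tends to $h(1)-h(\sqrt{q_t})$.*

Since $q_t\uparrow q_*$, a number of iterations independent of $N$ and $K$ brings the error arbitrarily close to

$$\varepsilon_*(\alpha)=\tfrac12\big(h(1)-h(q_*(\alpha))\big).\tag{7}$$

At $\sigma=0$ this is half the Gibbs error on the zero-temperature branch of Ref. [5]. The factor of two is the usual one between a posterior mean and a posterior sample.

**Theorem 2 (optimality).** *Assume Eqs. (2) and (3), $\sigma>0$, and that $A$ is strictly increasing on $(0,1)$. Let $B$ be uniformly distributed. For every $\alpha>0$, the smallest expected generalization error of any predictor tends to $\varepsilon_*(\alpha)$. Moreover, for $\epsilon>0$, no estimator $U$ achieves $\Delta(U)\ge\sqrt{q_*}+\epsilon$ with probability tending to one.*

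**Proposition 3 (ReLU).** *For ReLU units, $A$ is strictly increasing whenever $\sigma\ge0.02$. For $\sigma=0$, the number $\alpha_1=\sup_qA(q)$ satisfies $1<\alpha_1<1.05$.*

Thus, for $\sigma\ge0.02$ and the widths in Eq. (2), the ReLU machine has no computationally hard phase. Polynomial time suffices to approach the Bayes-optimal error at every $\alpha$.

### A. Onset of specialization

Just above the transition, $q_*=(\alpha-\alpha_c)/\alpha_c$ to leading order. The overlap $\sqrt{q_*}$ therefore grows as $(\alpha-\alpha_c)^{1/2}$, and the error of the SCM in Theorem 1 decreases linearly.

The proof identifies $\alpha_c$ as a spectral transition of Baik–Ben Arous–Péché type [18]. Above it, $K$ eigenvalues of $M$ separate together from the bulk. These eigenvalues locate the teacher subspace but not the individual units. The units are fixed by the fourth Hermite coefficient, at a cost of $K^3$ examples up to logarithms. For $K\le N^{1/2-\eta}$ this is a vanishing fraction of the data, so the two events occur at the same $\alpha$.

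### B. Large training sets

For $\sigma>0$ and $\alpha\to\infty$, Eq. (4) gives $1-q_*\sim\sigma^2/(\alpha h'(1))$. Hence

$$\varepsilon_*\sim\frac{\sigma^2}{2\alpha}$$

for every activation in the class (3). With $\sigma^2=1/\beta$, this has the same form as the asymptotic law of Refs. [3,5].

### C. Noiseless ReLU teacher

For $\sigma=0$, specialization starts at $\alpha_c=\pi/2-1$. The function $A$ exceeds its limiting value $A(1^-)=1$ before returning to it. Consequently, $q_*$ has a second, discontinuous transition at $\alpha_1$, beyond which $q_*=1$. Numerically, $\alpha_1\approx1.031$.

For $\alpha>\alpha_1$, Theorem 1 yields in polynomial time a ReLU network of the teacher's size with arbitrarily small error. The number of examples needed is only about three percent above the number of weights. Theorem 2 does not cover this case.

## IV. CONCLUSION

We have proved that the replica learning curve of the wide ReLU soft committee machine is attained in polynomial time, from the specialization threshold onward, for widths up to nearly $\sqrt N$. When the labels are noisy and $A$ is increasing, the curve is optimal among all methods. In this regime the continuous transition does make optimal learning computationally feasible.

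The analysis concerns one specific algorithm and does not show that gradient descent or Langevin training follows the same curve. It does not address replica symmetry of the Gibbs measure at a temperature different from the noise variance. We have not proved optimality for noiseless labels, or for the very small noise levels at which $A$ is not monotone. For $K\gtrsim\sqrt N$ the rotation step needs more than the available data, and our results make no claim there.

## APPENDIX A: DECOMPOSITION OF THE INPUT MATRIX

Estimates in Appendices A–C hold with probability tending to one. Constants $c,C>0$ may depend on $g,\sigma,\eta,t$ and the limit of $\alpha$. A quantity is *negligible* if it is at most $N^{-c}$ for some $c>0$. Thus $1/K$, $N/P$ and $K^2/N$ are negligible, even after multiplication by powers of $\ln N$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

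Since $\mathbb E|\hat\ell-\ell|^2\le C\ln N/K$, we condition on a first auxiliary batch for which $|\hat\ell-\ell|\le K^{-1/2}\ln N$. Then

$$\hat y=y^\circ+(\ell-\hat\ell)\cdot\xi,\qquad y^\circ=K^{-1/2}\sum_i\psi(b_i\cdot\xi)+\sigma z .$$

Inside expectations, we clip only centered functions of Gaussian variables with bounded Lipschitz constant. Clipping changes such a function by at most $e^{-c\ln^2N}$ in $L^4$, so it can be ignored there.

Call $B$, the label noise, the auxiliary batches and all random seeds *external*. Consider a procedure that knows the external variables and accesses $X$ only through products $Xw$ and $X^Tf$. It first multiplies $X$ by $b_1,\dots,b_K$ and $\hat\ell$, which determines the labels. It then runs the algorithm, together with the additional multiplications by $M$ used in Appendix B.

Orthonormalize the queries on each side in order of appearance, inserting arbitrary new directions where necessary. This gives matrices $V=(v_1,\dots,v_n)$ and $F=(f_1,\dots,f_n)$ with orthonormal columns, where $K<n\le K\ln^3N$.

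The next lemma is a form of Gaussian conditioning [19]. Related explicit representations appear in Ref. [20].

**Lemma 4.** *On an enlarged probability space there are matrices $G\in\mathbb R^{P\times n}$, $\Gamma\in\mathbb R^{N\times n}$ and $\zeta\in\mathbb R^{n\times n}$, each standard Gaussian and independent of the external variables, such that*

$$XV=G+F(\Gamma^TV-\zeta),\qquad X^TF=\Gamma+V(G^TF-\zeta^T).$$

*The first $K+1$ columns of $G$ and $XV$ agree, and $\Gamma^TB$ is a submatrix of $\zeta$.*

*Proof.* Draw $\zeta$ independently. When $v_j$ is queried, define the column $G_j$ by taking $Xv_j$ and replacing its component along each earlier $f_s$ by $\zeta_{sj}$. When $f_s$ is queried, define $\Gamma_s$ by taking $X^Tf_s$ and replacing its component along each earlier $v_j$ by $\zeta_{sj}$. Each entry of $\zeta$ is used once.

Given the past, the block of $X$ orthogonal to all earlier queries on both sides is still standard Gaussian. Each new column is therefore standard Gaussian and independent of the past. Whichever of $f_s$ and $v_j$ came first,

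$$f_s\cdot G_j+v_j\cdot\Gamma_s=f_s\cdot Xv_j+\zeta_{sj}.$$

Also, $G_j-Xv_j\in\operatorname{span}F$ and $\Gamma_s-X^Tf_s\in\operatorname{span}V$. This proves both identities. The last assertions hold because the first $K+1$ queries precede every $f_s$. ∎

Define the cavity part $X_c=GV^T$ and the reaction part $X_r=F\Gamma^T$. Suppose the columns of $W$ lie in $\operatorname{span}V$ and those of $H$ lie in $\operatorname{span}F$. Standard bounds on Gaussian singular values give

$$\|(X-X_c-X_r)W\|\le3\sqrt n\,\|W\|,\qquad \|(X-X_c-X_r)^TH\|\le3\sqrt n\,\|H\|,\tag{A1}$$

in both the operator and the Frobenius norm. They also give

$$\|X\|,\|X_c\|\le2\sqrt P,\qquad \|X_rX_r^T-NFF^T\|\le C\sqrt{nN},\qquad \|X_rB\|\le3\sqrt n.\tag{A2}$$

Let $G^\mu$ be the $\mu$th row of $G$. The pairs $(G^\mu,z_\mu)$ are independent and identically distributed, and $y_\mu^\circ$ and $\hat y_\mu$ are fixed functions of them.

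**Lemma 5.** *Let $\varphi_a(x,z)$ be indexed by a subset of the ball of radius $N$ in $\mathbb R^p$, with $\mathbb E\varphi_a^2\le\ln^CN$. Suppose that, for $|x|^2\le2n$, $|\varphi_a|\le m$ and $\varphi_a$ is $N^C$-Lipschitz in $a$. Then*

$$\sup_a\Big|\frac1P\sum_\mu\varphi_a(G^\mu,z_\mu)-\mathbb E\varphi_a\Big|\le(\ln N)^{C'}\Big(\sqrt{\frac pP}+\frac{mp}{P}\Big).$$

*Proof.* The event $|x|^2>2n$ has probability at most $e^{-cn}$. It contains no row, and it changes the means by a superpolynomially small amount. On its complement, apply Bernstein's inequality and a union bound over an $N^{-C-2}$-net, whose size is $e^{O(p\ln N)}$. ∎

The bound is negligible when $p=O(nK)$ and $m\le n\ln^CN$. The parameter $a$ may be chosen after seeing the data, which is what permits reuse of the examples.

## APPENDIX B: THE SUBSPACE AND THE ROTATION

Write $W\approx W'$ if $\|W-W'\|$ is negligible.

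**Operator relations.** Apply Lemma 5, with $p=n$, to $[\hat y]((e\cdot x)^2-1)$ and $[\hat y]^2(e\cdot x)^2$ for unit vectors $e$. This gives

$$\gamma\big(G^TDG-(\operatorname{tr}D)I\big)\approx\theta V^T\Pi V,\qquad (vP)^{-1}G^TD^2G\approx I.\tag{B1}$$

For the first relation, the mean is $\mathbb E[\hat y(xx^T-I)]=g_2K^{-1/2}V^T\Pi V$. The sampling error remains negligible after multiplication by $\gamma P=O(\sqrt K)$.

For the second, use Bessel's inequality $\|\mathbb E[w(xx^T-I)]\|_F\le\sqrt2\|w\|_{L^2}$. It lets us replace $\hat y^2$ by $(y^\circ)^2$. By sign and permutation symmetry, $\mathbb E[(y^\circ)^2(xx^T-I)]$ is a multiple of $V^T\Pi V$. Its Frobenius norm is bounded, so its operator norm is $O(K^{-1/2})$.

Put $S=\gamma X_c^TDX_r$. Equations (A2) and (B1) imply

$$\|S\|\le1+N^{-c},\qquad S\Pi\approx0.\tag{B2}$$

Let $W$ have bounded norm, and suppose that the procedure computes $MW$. Then $W$ has columns in $\operatorname{span}V$, and $DXW$ has columns in $\operatorname{span}F$. We claim that

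$$MW\approx(\theta\Pi+S+S^T)W,\qquad S^TW\approx\gamma X_r^TDXW,\qquad SS^TW\approx W.\tag{B3}$$

For the first relation, replace both factors $X$ in $MW$ by $X_c+X_r$. By Eq. (A1) this costs $O(L\sqrt{n/N})$. The term $\gamma X_r^TDX_r$ is $O(L\sqrt{N/P})$, and the term containing $X_c$ twice is given by Eq. (B1).

The second relation follows from $\|(X-X_c)W\|\le C\sqrt N$. Combining it with Eqs. (A2) and (B1) gives

$$SS^TW\approx\gamma^2NX_c^TD^2XW\approx\gamma^2NX_c^TD^2X_cW\approx W.$$

**Spectral gap.** Let the procedure run $\lceil\ln^2N\rceil$ steps of the power method for $M-\theta\Pi$ from a Gaussian vector. The successive growth ratios are nondecreasing, and the normalized initial overlap with an extreme eigenvector exceeds $N^{-2}$. The last ratio is therefore at least $(1-o(1))\|M-\theta\Pi\|$. Equations (B2) and (B3) bound every ratio by $2+o(1)$. By Weyl's inequality, all but the $K$ largest eigenvalues of $M$ have modulus at most $2+o(1)$.

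Next, for a fixed number of steps, let the procedure compute

$$Y_0=B,\qquad Y_1=(M-\theta I)B,\qquad Y_{j+1}=MY_j-Y_{j-1}.$$

Induction with Eqs. (B2) and (B3) gives $Y_{j+1}\approx S^TY_j$ and $SY_{j+1}\approx Y_j$. Since $B^TS^T\approx0$, it follows that $Y_i^TY_j\approx\delta_{ij}I$.

In this basis, the compression of $M$ is, up to negligible error, $K$ copies of the Jacobi matrix with diagonal $(\theta,0,0,\dots)$ and off-diagonal entries $1$. The Rayleigh quotient of the vector $(\theta^{-j})_j$ tends to $\theta+\theta^{-1}>2$ as the number of steps grows. Hence the $K$ largest eigenvalues of $M$ exceed $2+c$.

**Structure of the output.** The Gaussian start of step 2 has a component in the top eigenspace with smallest singular value at least $N^{-1}$. The gap therefore gives $MU\approx U\Lambda$, where $\Lambda$ is symmetric with spectrum in $[2+c,C]$. Write $\Lambda=\Theta+\Theta^{-1}$ with $\Theta\succeq(1+c)I$. Including $MU$ among the queries, we obtain

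$$U\Lambda\approx\theta\Pi U+SU+S^TU.\tag{B4}$$

Applying $S$ gives $SU\Lambda\approx S^2U+U$. Equivalently, $Q=SU-U\Theta^{-1}$ satisfies $SQ\approx Q\Theta$. Since $\|S\|\le1+N^{-c}$ and $\|\Theta^{-1}\|\le(1+c)^{-1}$, this forces $Q\approx0$. Equation (B4) becomes

$$U\Theta\approx\theta\Pi U+S^TU.$$

Taking Gram matrices gives $\Theta^2\approx\theta^2U^T\Pi U+I$, so the singular values of $\Pi U$ are bounded below. Applying $\Pi$ gives $\Pi U(\Theta-\theta I)\approx0$. Hence $\Theta\approx\theta I$, and with Eq. (B3),

$$U^T\Pi U\approx q_0I,\qquad U\approx\Pi U+N^{-1}X_r^TE.\tag{B5}$$

The columns of $E$ lie in $\operatorname{span}F$, and $\|E\|_F^2\le CL^2P$.

**Rotation.** View four-tensors as $K^2\times K^2$ matrices. We use the following result of Schramm and Steurer (Theorem 1.1 of Ref. [17]). Let $o_1,\dots,o_K$ be orthonormal, and suppose $\|\mathcal T-\sum_io_i^{\otimes4}\|\le\epsilon$ with $\epsilon\le c\ln\ln K/\ln^3K$. Then a randomized polynomial-time algorithm recovers all the $o_i$, up to sign and order, with error $O(\epsilon)$ and with high probability.

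By Eq. (B5), $U^TB=\Sigma O$, where $O$ is orthogonal with columns $o_i$ and $\Sigma\approx\sqrt{q_0}I$. The second auxiliary batch is independent of $U$. Bessel's inequality shows that the truncations cause a superpolynomially small bias, so

$$\mathbb E\mathcal T\approx q_0^{-2}\sum_i(\Sigma o_i)^{\otimes4}=q_0^{-2}(\Sigma\otimes\Sigma)\Big(\sum_io_i^{\otimes4}\Big)(\Sigma\otimes\Sigma)\approx\sum_io_i^{\otimes4}.$$

For $|x|^2\le2K$ we have $\|\mathcal H_4(x)\|\le CK^2$. For a unit vector $w\in\mathbb R^{K^2}$,

$$\mathbb E|\mathcal H_4w|^2=\sum_{k,l}\mathbb E\langle\mathcal H_4,e_k\otimes e_l\otimes w\rangle^2\le24K^2 .$$

The matrix Bernstein inequality [21] now gives

$$\|\mathcal T-\mathbb E\mathcal T\|\le(\ln N)^C\sqrt K\,\big(K/\sqrt P+K^2/P\big),$$

which is negligible because $K^3/P=O(K^2/N)$.

The returned vectors therefore have negligible errors. Taking the polar factor at most doubles the Frobenius distance to an orthogonal matrix. Thus $K^{-1}\|\hat O-O\Xi\|_F^2$ is negligible for some signed permutation matrix $\Xi$. Since $\psi$ is even, replacing $B$ by $B\Xi$ changes neither $y^\circ$ nor $\Delta$. We make this replacement, keeping $\ell$ as it was.

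## APPENDIX C: PROOF OF THEOREM 1

Write $W\simeq W'$ if $K^{-1}\|W-W'\|_F^2$ is negligible. We prove by induction that

$$U_t\simeq\sqrt{q_t}\,B+N^{-1}X_r^TE_t,\tag{C1}$$

where $E_t$ has columns in $\operatorname{span}F$ and $\|E_t\|_F^2\le CL^2P$. Appendix B proves this for $t=0$. Assume it at time $t$ and drop the index. Equation (A2) implies

$$R:=B^TU\simeq\sqrt q\,I.\tag{C2}$$

Since $0<q<1$, both $\phi'$ and $\phi''$ are bounded. For standard Gaussians $x,\omega$ with correlation $\rho$, the Hermite expansion gives

$$\mathbb E\psi(x)\phi(\omega)=h(\sqrt q\rho),\qquad \mathbb E\psi'(x)\phi'(\omega)=\sqrt q\,h'(\sqrt q\rho),$$

$$\mathbb E\phi=\mathbb E\phi'=0,\qquad \mathbb E\phi^2=h(q),\qquad \mathbb E\phi'^2=qh'(q),\qquad \mathbb E\phi''=qg_2.$$

The function $k(\rho)=\mathbb E\psi(x)\phi''(\omega)$ is even and analytic near $[-1,1]$. It satisfies $k(0)=0$ and $k(\sqrt q)=\mathbb E\phi\phi''$. Finally, $|h'(s)|\le h'(1)|s|$, so Eq. (C2) implies that

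$$K^{-1}\sum_{ij}h(\sqrt qR_{ij})-h(q)\quad\text{is negligible.}\tag{C3}$$

**1. Cavity fields.** Let $W=V^TU$ and $\Omega^\circ=X_cU=GW$. Multiplying Eq. (C1) by $X_r$ and using Eq. (A2) gives $\|X_rU-E\|_F^2\le PN^{-c}$. By Eq. (A1),

$$\|\Omega-\Omega^\circ\|_F^2\le PN^{-c}.$$

Define $r^\circ$ and $H^\circ$ as in step 4, with $y^\circ,\Omega^\circ$ in place of $\hat y,\Omega$. The Lipschitz bounds and $|r_\mu|\le L$ give

$$|r-r^\circ|^2+\|H-H^\circ\|_F^2\le PN^{-c},\qquad \|H\|_F^2+\|H^\circ\|_F^2\le CL^2P.\tag{C4}$$

**2. The cavity term.** Put

$$Z_c=\frac{X_c^TH}{N}-\frac{qg_2}{N\sqrt K}\Big(\sum_\mu r_\mu\Big)U.$$

Its columns lie in $\operatorname{span}V$. To estimate it in nuclear norm, we test it against matrices $Y\in\mathbb R^{n\times K}$ with $\|Y\|\le1$:

$$\frac1K\operatorname{tr}Y^TV^TZ_c=\frac{\alpha}{P\sqrt K}\sum_\mu r_\mu\Big((G^\mu)^TY\phi'(\Omega_\mu)-qg_2\operatorname{tr}Y^TW\Big).$$

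Here $\phi'$ acts entrywise on the row $\Omega_\mu$. Replacing $\Omega$ by $\Omega^\circ$ costs at most

$$\frac{CL}{P\sqrt K}\,\|GY\|_F\,\|\Omega-\Omega^\circ\|_F,$$

which is negligible because $\|GY\|_F\le2\sqrt{PK}$. What remains is $\alpha P^{-1}\sum_\mu r_\mu\chi(G^\mu)$, where

$$\chi(x)=K^{-1/2}\Big(x^TY\phi'(W^Tx)-qg_2\operatorname{tr}Y^TW\Big).$$

Gaussian integration by parts gives $\mathbb E\chi=0$. Moreover, $|\nabla\chi|\le C(1+|Y^Tx|/\sqrt K)$, so the $L^4$ Poincaré inequality gives $\mathbb E\chi^4\le C$. For $|x|^2\le2n$ we have $|\chi|\le C\sqrt n$.

Apply Lemma 5 with $a=(W,Y)$, where $W$ ranges over all matrices with orthonormal columns. It gives $P^{-1}\sum_\mu\chi(G^\mu)^2\le C$ uniformly. By Eq. (C4) and Cauchy–Schwarz, we may therefore replace $r$ by $r^\circ$. A second application of Lemma 5 replaces the average of $r^\circ\chi$ by its expectation.

To evaluate this expectation, hold $V$ and $U$ fixed and take a fresh $x\sim\mathcal N(0,I_n)$. Put $\xi=Vx$, $\omega=U^T\xi$ and $\bar r=y^\circ-K^{-1/2}\sum_j\phi(\omega_j)$. Since $\mathbb E\bar r=0$, we have shown

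$$\big\|Z_c-\alpha\sqrt K\,\mathbb E[\bar r\,\xi\,\phi'(\omega)^T]\big\|_*\le KN^{-c}.$$

The $\omega_j$ are exactly independent. Integration by parts gives

$$\sqrt K\,\mathbb E[\bar r\,\xi\,\phi'(\omega_i)]=\sqrt q\sum_jh'(\sqrt qR_{ji})\,b_j-qh'(q)\,u_i+\Big(\sum_jk(R_{ji})-k(\sqrt q)\Big)u_i.$$

The last bracket has modulus at most $C|R_{ii}-\sqrt q|+C\sum_{j\ne i}R_{ji}^2$. By Eq. (C2), these moduli sum to at most $KN^{-c}$. Also, $h'$ is Lipschitz on $[-\sqrt q,\sqrt q]$ and vanishes at zero, so the matrix $h'(\sqrt qR_{ji})$ is $\simeq h'(q)I$.

We now use $\|\cdot\|_*\le\sqrt K\|\cdot\|_F$ and apply Eq. (A1) to $X^TH$. The term $-\alpha qh'(q)U$ cancels against the one added in step 4, leaving

$$\|Z-Z^\circ\|_*\le KN^{-c},\qquad Z^\circ:=\alpha\sqrt q\,h'(q)B+N^{-1}X_r^TH.\tag{C5}$$

**3. The Gram matrix.** By Eqs. (A2) and (C4), up to $KN^{-c}$ in nuclear norm,

$$(Z^\circ)^TZ^\circ=\alpha^2qh'(q)^2I+N^{-1}(H^\circ)^TH^\circ.$$

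Apply Lemma 5 to the functions $K^{-1}(r^\circ)^2\phi'(\omega)^TY\phi'(\omega)$, where $Y$ is $K\times K$ and $\|Y\|\le1$. They are bounded by $CL^2$. Thus, to the same accuracy, the last term equals $\alpha\,\mathbb E[\bar r^2\phi'(\omega)\phi'(\omega)^T]$.

The centered products $\phi'(\omega_i)\phi'(\omega_j)$, $i\le j$, are orthogonal and bounded. By Bessel's inequality, the expectation differs from $qh'(q)\,\mathbb E\bar r^2\,I$ by $O(1)$ in Frobenius norm. Equation (C3) gives $\mathbb E\bar r^2=d(q)+O(N^{-c})$. Hence

$$\|\nu^{-2}(Z^\circ)^TZ^\circ-I\|_*\le KN^{-c}.\tag{C6}$$

**4. Orthonormalization.** Let $U^\circ=\mathrm{pol}(Z^\circ)$. Since $(s-1)^2\le|s^2-1|$ for $s\ge0$, Eq. (C6) gives $U^\circ\simeq Z^\circ/\nu$. Together with Eq. (C5), this yields $\|Z/\nu-U^\circ\|_*\le KN^{-c}$. The maximizing property of $U_{t+1}$ implies

$$\|U_{t+1}-U^\circ\|_F^2=2\operatorname{tr}(U^\circ-U_{t+1})^TU^\circ\le2\operatorname{tr}(U^\circ-U_{t+1})^T(U^\circ-Z/\nu)\le4\|U^\circ-Z/\nu\|_* .$$

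So $U_{t+1}\simeq Z^\circ/\nu$. Since $\alpha\sqrt q\,h'(q)/\nu=\sqrt{q_{t+1}}$ and $E_{t+1}=H/\nu$, this is Eq. (C1) at time $t+1$.

**5. Errors.** Equation (C2) gives $\Delta(U_t)\to\sqrt{q_t}$. For the predictor (6),

$$2\varepsilon_g=|\hat\ell-\ell|^2+h(1)+h(q)-\frac2K\sum_{ij}h(\sqrt qR_{ij}),\tag{C7}$$

and Eq. (C3) gives the stated limit.

To build an SCM, take $J=U$ if $g_1=0$. Otherwise, add $K^{-1/2}(\hat\ell/g_1-K^{-1/2}\sum_ju_j)$ to every $u_i$, and normalize the results to unit vectors $J_i$. Before normalization, the linear part of this network is exactly $\hat\ell$, and the weight matrix is within $O(1)$ of $U$ in Frobenius norm. Normalization therefore changes the linear part by $O(K^{-1/2})$ and leaves $\|J-U\|_F=O(1)$. The error is

$$2\varepsilon_g=\Big|g_1K^{-1/2}\sum_iJ_i-\ell\Big|^2+h(1)+\frac1K\sum_{ij}\big(h(J_i\cdot J_j)-2h(b_i\cdot J_j)\big).$$

Since $J^TJ\simeq I$ and $B^TJ\simeq\sqrt qI$, it tends to $2h(1)-2h(\sqrt q)$. ∎

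## APPENDIX D: PROOF OF THEOREM 2

We use an area argument of the kind employed for community detection in Ref. [22]. Let $I_P$ be the mutual information between $B$ and $P$ examples, and let $\mathcal E_P$ be twice the Bayes error. The sequence $\mathcal E_P$ is bounded and nonincreasing. Since a Gaussian maximizes entropy at fixed variance,

$$I_{P+1}-I_P\le\tfrac12\ln(1+\mathcal E_P/\sigma^2).\tag{D1}$$

In Eq. (C7), the first term tends to zero in expectation and the others are bounded. Theorem 1, and the linear predictor for $\alpha\le\alpha_c$, therefore give

$$\limsup\,\mathcal E_{\lfloor\alpha NK\rfloor}\le2\varepsilon_*(\alpha)\qquad\text{for every }\alpha>0.\tag{D2}$$

By hypothesis, $q_*$ is continuous, and $A(q_*)=\alpha$ for $\alpha>\alpha_c$. Define

$$\mathcal I(\alpha,q)=\frac\alpha2\ln\frac{d(q)}{\sigma^2}-\frac12\big(q+\ln(1-q)\big).$$

Since $\partial_q\mathcal I=0$ at $q=q_*(\alpha)$,

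$$\int_0^{a}\tfrac12\ln\big(1+2\varepsilon_*(\alpha)/\sigma^2\big)\,d\alpha=\mathcal I(a,q_*(a)).\tag{D3}$$

As $a\to\infty$, we have $q_*\to1$, and Eq. (4) gives $a\ln(d(q_*)/\sigma^2)\to1$. Thus

$$\mathcal I(a,q_*(a))+\tfrac12\ln(1-q_*(a))\to0.\tag{D4}$$

The algorithm also bounds the information from below. Fix $U$ and $\lambda>0$. Given $b_1,\dots,b_{i-1}$, the vector $b_i$ is uniform on a sphere of dimension $N(1-o(1))$. Laplace's method bounds the conditional expectation of $e^{\lambda Nb_i\cdot u_i}$ by

$$\exp\Big\{N\sup_{|x|<1}\big(\lambda x+\tfrac12\ln(1-x^2)\big)+o(N)\Big\}.$$

Chernoff's inequality and a union bound over the $2^KK!$ signed permutations give, for $0<\rho<1$,

$$\Pr_B\{\Delta(U)\ge\rho\}\le\exp\big\{\tfrac12NK\ln(1-\rho^2)+o(NK)\big\}.$$

For every $\rho<\sqrt{q_*(a)}$, the algorithm achieves this event from $\lfloor aNK\rfloor$ examples with probability tending to one. Data processing for relative entropy then gives

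$$\liminf\frac{I_{\lfloor aNK\rfloor}}{NK}\ge-\tfrac12\ln(1-q_*(a)).\tag{D5}$$

Suppose that, along a subsequence, $\mathcal E_P$ stays a fixed amount below $2\varepsilon_*(\alpha_0)$ while $P/(NK)\to\alpha_0$. By monotonicity of $\mathcal E_P$ and continuity of $\varepsilon_*$, a fixed deficit persists on an interval to the right of $\alpha_0$. Sum Eq. (D1), and use Eqs. (D2) and (D3) with Fatou's lemma. Along that subsequence, for all large $a$,

$$\limsup\frac{I_{\lfloor aNK\rfloor}}{NK}\le\mathcal I(a,q_*(a))-c_0,$$

with $c_0>0$ independent of $a$. This contradicts Eqs. (D4) and (D5). The Bayes error therefore tends to $\varepsilon_*$.

Finally, suppose an estimator achieves $\Delta(U)\ge\rho>\sqrt{q_*}$, with $\rho<1$. Use it in Eq. (6) with $q=\rho^2$. Since $h$ is even, nonnegative and convex, $K^{-1}\sum_{ij}h(\rho R_{ij})\ge h(\rho^2)$. By Eq. (C7), the limiting error would be at most $\frac12(h(1)-h(\rho^2))<\varepsilon_*$, which is impossible. ∎

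## APPENDIX E: PROOF OF PROPOSITION 3

For ReLU, $h'(q)=\arcsin(q)/2\pi$. Substituting $q=\cos s$, with $0<s<\pi/2$, gives

$$A=\cos s+a(s)p(s)+\frac{2\pi\sigma^2a(s)}{1-\cos s},\qquad a(s)=\frac{\cos s}{\pi/2-s},\qquad p(s)=\frac{s-\sin s}{1-\cos s}.$$

The function $a$ is increasing and concave, with $2/\pi\le a\le1$ and $a'\le4/\pi^2$. Elementary Taylor bounds give

$$\frac s3\le p\le\frac{s}{3(1-s^2/12)}\le0.42\,s.$$

**No noise.** For small $s$, $A=1+2s/(3\pi)+O(s^2)$, so $\alpha_1>1$. For $s\le1$,

$$A\le1-\tfrac{11}{24}s^2+\tfrac4{11}s\Big(\frac2\pi+\frac{4s}{\pi^2}\Big)\le1+0.232\,s-0.310\,s^2<1.044 .$$

For $s\ge1$, $A\le\cos s+0.42\,s<1$.

**Noise $\sigma\ge0.02$.** We show that $dA/ds<0$. The noise term has derivative

$$\frac{2\pi\sigma^2a}{1-\cos s}\Big(\frac{a'}a-\cot\frac s2\Big),$$

which is negative because $a'/a\le2/\pi<1$. For the other terms, use $a'p\le0.171\,s$ and

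$$p'=1-p\cot(s/2)\le1-\tfrac s3\cot(s/2).$$

For $s\ge0.7$, their derivative is at most $-\sin s+0.171\,s+0.477$. This function is convex and negative at both ends of $[0.7,\pi/2]$.

For $s\le0.7$, we have $s\cot(s/2)\ge1.917$ and $\sin s\ge0.92\,s$. Hence

$$\frac{dA}{ds}\le0.361-0.749\,s-\frac{11.7\,\sigma^2}{s^3}.$$

The maximum of $s^3(0.361-0.749\,s)$ is below $0.0043$, whereas $11.7\,\sigma^2>0.0046$. So $A$ is strictly decreasing in $s$, and therefore strictly increasing in $q$. ∎

## REFERENCES

[1] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning* (Cambridge University Press, 2001).

[2] H. Schwarze, J. Phys. A **26**, 5781 (1993).

[3] M. Ahr, M. Biehl, and R. Urbanczik, Eur. Phys. J. B **10**, 583 (1999).

[4] E. Oostwal, M. Straat, and M. Biehl, Physica A **564**, 125517 (2021).

[5] A. Afanah and B. Rosenow, Continuous specialization transition in the soft committee machine with ReLU activation, arXiv:2603.20010.

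[6] R. Pérez Ortiz *et al.*, Generalization performance of narrow one-hidden layer networks in the teacher-student setting, arXiv:2507.00629.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[8] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová, J. Stat. Mech. (2019) 124023.

[9] M. Mondelli and R. Venkataramanan, Approximate message passing with spectral initialization for generalized linear models, AISTATS (2021).

[10] E. Troiani *et al.*, Fundamental computational limits of weak learnability in high-dimensional multi-index models, AISTATS (2025).

[11] F. Krzakala, P. Mergny, and V. Piccolo, Spectral phase transitions in Gaussian multi-index models, arXiv:2608.12183.

[12] L. Defilippis, F. Krzakala, B. Loureiro, and A. Maillard, A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models, arXiv:2603.17896.

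[13] K. Zhong, Z. Song, P. Jain, P. L. Bartlett, and I. S. Dhillon, Recovery guarantees for one-hidden-layer neural networks, ICML (2017).

[14] A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborová, Bayes-optimal learning of an extensive-width neural network from quadratically many samples, NeurIPS (2024).

[15] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, and R. Skerk, Statistical physics of deep learning: Optimal learning of a multi-layer perceptron near interpolation, arXiv:2510.24616.

[16] S. Zhou, J. Barbier, and S. Goldt, Mesoscopic learning dynamics of extensive-width neural networks, arXiv:2610.23779.

[17] T. Schramm and D. Steurer, Fast and robust tensor decomposition with applications to dictionary learning, COLT (2017), arXiv:1706.08672.

[18] J. Baik, G. Ben Arous, and S. Péché, Ann. Probab. **33**, 1643 (2005).

[19] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

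[20] G. Li and Y. Wei, A non-asymptotic framework for approximate message passing in spiked models, arXiv:2208.03313; G. Reeves, Dimension-free bounds for generalized first-order methods via Gaussian coupling, preprint (2025).

[21] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[22] Y. Deshpande, E. Abbe, and A. Montanari, Inf. Inference **6**, 125 (2017).
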